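# Sparse and Stable Blending for Local Kernel Ridge Regression on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to blend local regression models in $\mathbb R^d$ into one Lipschitz predictor while evaluating few of them per query. The continuity theorem of Han, Ye and Phillips needs model points in general position, and its bound blows up near degenerate configurations. We remove this assumption and obtain the optimal dependence on the dimension. For every finite set of model points and every $\varepsilon>0$, there is a local rule that uses at most $(1+\varepsilon)d+1$ models per query and whose weights have Lipschitz constant $O_\varepsilon(\sqrt d)$ at the local data scale. In the worst case, every local rule needs $d+1$ models and Lipschitz constant $\Omega(\sqrt d)$. A second, fast rule uses at most $d+1$ models and has constant $48d$.

## 1 Introduction

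Local regression fits many small models and averages a few of them at each query. The averaging weights decide whether the result is continuous, whether it still interpolates, and how much a prediction costs.

We ask three things of the weights. First, they should be *local*, since a model is reliable only near its training data. Second, they should be *sparse*, since each nonzero weight costs one model evaluation. Third, they should be *stable*, changing slowly as the query moves.

Han, Ye & Phillips (2022) use weights based on the $k\ge d+2$ nearest model points. Let $r_j(q)$ be the distance from $q$ to its $j$th nearest model point, and let $\bar R_k=\frac1k\sum_{j\le k}(r_k-r_j)$, as in their Appendix A. Their Theorem 4.3 assumes $\bar R_k>\gamma r_k$ everywhere, a quantitative form of general position. For $L$-Lipschitz local models bounded by $T$, it shows that the blended model $\mu$ satisfies

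$$|\mu(q)-\mu(q')|\le\Big(L+\frac{4(k-1)T}{\bar R_k}\Big)\|q-q'\|\qquad\text{when }\|q-q'\|\le \bar R_k/4. \tag{1}$$

A more careful computation can improve the factor $k-1$, but no analysis can remove the dependence on degeneracy. Take model points $\{\pm1\}^d$ with $2k\le 2^d$, and a generic vector $u$. For every $t>0$, the queries $tu$ and $-tu$ have disjoint sets of $k$ nearest neighbors. Hence *every* rule supported on the $k$ nearest neighbors is discontinuous at the origin. Small perturbations of this example are in general position and have arbitrarily large Lipschitz constants.

We therefore allow any model within distance $r_1+r_k\le 2r_k$ to contribute, while still using only about $d$ of them. For **every** set of model points and **all** $q,q'$, we obtain

$$|\mu(q)-\mu(q')|\le\Big(L+\frac{2C_\varepsilon\sqrt d\;T}{r_k(q)}\Big)\|q-q'\|, \tag{2}$$

where $C_\varepsilon$ depends only on $\varepsilon$. Note that $r_k\ge\bar R_k$ always.

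| Rule | Model points | Models per query | Local Lipschitz constant, minus $L$ |
|---|---|---|---|
| Han et al. (2022) | $\bar R_k>\gamma r_k$ | $k-1\ge d+1$ | $4(k-1)T/\bar R_k$ |
| Grid rule | arbitrary | $d+1$ | $48\,d\,T/r_k$ |
| Poisson rule | arbitrary | $(1+\varepsilon)d+1$ | $C_\varepsilon\sqrt d\,T/r_k$ |
| Any local rule | worst case | $\ge d+1$ | $\ge\sqrt d\,T/(32\,r_k)$ |

The Poisson rule is the main result. It applies rank-based weights to random auxiliary points rather than to the model points. These points may still have degenerate regions. We prove that the regions split into small components, which can all be repaired with eight additional weights per query.

## 2 Background and Related Work

**Local KRR estimator.** Given data $(X,y)$, Han et al. (2022) choose model points $M\subset X$. Around each $m\in M$ they train a kernel ridge regression model $\mu_m$ on $X\cap B(m,3b(m))$, where $b(m)$ is the distance to the $\ell$th nearest data point. They predict with $\mu(q)=\sum_m p_m(q)\mu_m(q)$, where $p_m(q)\propto(r_k(q)-\|q-m\|)_+$. Han, Shankar, Phillips & Ye (2023) obtain differentiability with Wendland kernels, evaluating every model whose region contains the query.

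**Lipschitz extension.** Assigning the members of a partition of unity to nearby data points goes back to Whitney (1934). Lee & Naor (2005) obtain linear extension operators of norm $O(\sqrt d)$ from the random ball partitions of Charikar et al. (1998); see also Naor (2021). That construction comes with no polynomial bound on the number of nonzero weights.

**Sparse partitions.** Sparse weights can be built from covers of small multiplicity (Basso, 2023; Licht, 2023). The resulting Lipschitz estimates grow at least linearly in the *gap* of the cover, which is the ratio of its cell diameter to the scale at which multiplicity is counted. In $\mathbb R^d$, polynomial multiplicity forces a gap essentially linear in $d$ (Filtser, 2020), so these estimates do not reach $\sqrt d$. Standard random constructions with balls also lose a logarithm, giving multiplicity $O(d\log d)$ (Erdős & Rogers, 1962; Czumaj et al., 2022). We know of no earlier construction with $O(d)$ nonzero weights and stability $O(\sqrt d)$, even at a single scale.

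**Borrowed tools.** The rank threshold adapts the rule of Han et al. The grid rule combines the diagonal rounding behind the Freudenthal–Kuhn triangulation (Kuhn, 1960) with the one-third trick for shifted grids (cf. Chan, 1998). Repairing the small bad components of a random construction is an idea of Beck (1991). Our counting of well-separated bad points follows Sznitman's binary-tree renormalization, in the form given by Ráth (2015).

We also use Kirszbraun's theorem (1934): a Lipschitz map from a subset of one Hilbert space to another extends to the whole space with the same constant.

**Notation.** Balls are closed, and $\|\cdot\|$ is the $\ell_2$ norm. Write
$$\operatorname{lip}f(q)=\limsup_{q'\to q}\frac{\|f(q')-f(q)\|}{\|q'-q\|},$$
and write $\operatorname{lip}_1$ when the numerator is an $\ell_1$ norm. A map with $\operatorname{lip}f\le C$ throughout a convex set is $C$-Lipschitz there.

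## 3 Blending Through Anchors

Let $M\subset\mathbb R^d$ be finite, with $|M|\ge2$. A *bandwidth* is a 1-Lipschitz function $h:\mathbb R^d\to(0,\infty)$. An example is $h=r_k$ for $2\le k\le|M|$.

**Definition 3.1.** A *$(\kappa,\Lambda)$-rule* for $(M,h)$ assigns to each $q\in\mathbb R^d$ a probability vector $p(q)$ on $M$ that is

1. *sparse:* at most $\kappa$ entries are nonzero;
2. *local:* $p_m(q)>0$ implies $\|q-m\|\le r_1(q)+h(q)$;
3. *stable:* $\operatorname{lip}_1p(q)\le\Lambda/h(q)$.

Both constructions first put weights on a countable set of *anchors*. Each anchor $a$ has a fixed location $x_a\in\mathbb R^d$.

**Lemma 3.2.** *Let $\phi(q)$ be probability vectors on the anchors that are sparse and stable with parameters $\kappa,\Lambda$. Suppose $\phi_a(q)>0$ implies $\|q-x_a\|\le h(q)/2$. Transferring the weight of each anchor to a fixed nearest model point gives a $(\kappa,\Lambda)$-rule.*

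*Proof.* Merging entries increases neither support sizes nor $\ell_1$ distances. If $a$ is assigned to $m$, then $\|q-m\|\le\|q-x_a\|+r_1(x_a)\le r_1(q)+2\|q-x_a\|$. □

### 3.1 The Grid Rule

For $j\in\mathbb Z$ and $\xi\in(1/3,2/3)$, let
$$v_j(q,\xi)=2^j\lfloor2^{-j}q+\xi\mathbf 1\rfloor,\qquad \Delta_j=\tfrac23\,2^j\sqrt d,$$
with the floor taken coordinatewise. Then $\|v_j-q\|\le\Delta_j$.

Call level $j$ *accepted* if $h(v_j)\ge3\Delta_j$. Acceptance implies $h(q)\ge2\Delta_j$, and it is implied by $h(q)\ge4\Delta_j$. Define $j_0$ by $2\Delta_{j_0}\le h(q)<4\Delta_{j_0}$. The largest accepted level is then $j_0$ or $j_0-1$. Take the point $v_j$ at that level as the anchor, and let $\phi(q)$ be its law for uniform $\xi$.

**Algorithm 1** Grid Rule Evaluation at $q$

```
Compute j0 from h(q).
Cut (1/3, 2/3) at the jumps of v_{j0}(q, ·) and v_{j0-1}(q, ·).
for each resulting interval I do
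    Set v = v_{j0} if h(v_{j0}) ≥ 3 Δ_{j0}; otherwise v = v_{j0-1}.
    Add weight 3|I| to the model point nearest to v.
end for
Return the weighted average of the selected models at q.
```

### 3.2 Constructing the Poisson Rule

Fix $\varepsilon\in(0,1]$. We choose a large constant $A=A(\varepsilon)\ge100$ in Appendix A, and then assume $d\ge d_0(\varepsilon)$. Set
$$\theta=\varepsilon/3,\quad s=\lceil\theta d\rceil,\quad K=Ad,\quad R=\sqrt d,\quad P=10R,\quad \delta=e^{-A/100},\quad \omega=52\,\delta\sqrt{A/\theta}.$$
Normalize Lebesgue measure $\operatorname{vol}$ so that $\operatorname{vol}B(0,R)=1$.

**Random points and scores.** Take two independent Poisson processes of intensity $K\operatorname{vol}$ on the torus $\mathbb R^d/P\mathbb Z^d$. Let $Z^0,Z^1\subset\mathbb R^d$ be their periodic lifts. The process index is always read modulo 2. Define
$$g(v)=\big(1-(\|v\|/R)^d\big)_+,\qquad S^i(x)=\big(g(x-z)\big)_{z\in Z^i}\in\ell_2(Z^i).$$

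**Bad points.** Let $N\subset\mathbb R^d$ be the lift of a maximal $\delta$-separated subset of the torus. Every point is within $\delta$ of $N$. A ball of radius $r\ge\delta$ contains at most $(3r/\delta)^d$ points of $N$. For $x\in N$, choose $\hat x\in N$ within $\delta$ of $x/2$, in such a way that $\widehat{x+2Pv}=\hat x+Pv$ for $v\in\mathbb Z^d$.

A point $x\in N$ is *$i$-rough* if at least one of the following holds:

- (R1) $B(x,R)$ contains more than $3K$ points of $Z^i$.
- (R2) Fewer than $K/4$ entries of $S^i(x)$ are at least $1/2$.
- (R3) Some $y\in N$ with $0<\|x-y\|\le1$ has $\|S^i(x)-S^i(y)\|^2>8K\|x-y\|^2$.

It is *$i$-tied* if there are closed intervals $I,I'$ of length $\omega$ such that the positive entries of $S^i(x)$ in $I$ and the positive entries of $S^{i+1}(\hat x)$ in $I'$ together number at least $d+s$.

A *cluster* of a subset of $N$ is a connected component of the graph joining its points at distance at most 8. The following lemma is the probabilistic core of the paper. Its proof is in Appendix A.

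**Lemma 3.3.** *For suitable $A(\varepsilon)$ and all $d\ge d_0(\varepsilon)$, there is an outcome in which, for $i=0,1$, every cluster of $i$-rough points and every cluster of $i$-tied points has diameter at most $R$.*

Fix such an outcome. We next replace the scores by globally Lipschitz ones.

**Lemma 3.4.** *There is a $5\sqrt K$-Lipschitz map $\Psi^i:\mathbb R^d\to\ell_2(Z^i)$ that equals $S^i$ at every net point that is not $i$-rough. It satisfies $\|\Psi^i(x)\|\le2\sqrt K$ and $0\le\Psi^i_z(x)\le1$. Moreover, $\Psi^i_z(x)=0$ when $\|x-z\|\ge2R$.*

*Proof.* Let $x,y$ be net points that are not $i$-rough. By (R1), their score vectors have squared norm at most $3K$. The entries are nonnegative, so $\|S^i(x)-S^i(y)\|^2\le6K$. Use this when $\|x-y\|>1$ and (R3) otherwise. It follows that $S^i$ is $3\sqrt K$-Lipschitz on these points.

Extend by Kirszbraun's theorem. Then project onto the closed convex set $\{v:\|v\|\le2\sqrt K,\ 0\le v_z\le1\}$, which is a 1-Lipschitz operation. Finally, multiply entry $z$ by $\min\{1,(2-\|x-z\|/R)_+\}$. This adds at most $2\sqrt K/R$ to the Lipschitz constant. Neither step changes the prescribed values. □

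### 3.3 Evaluating the Poisson Rule

Let $\sigma(q)=\log_2\big(h(q)/(16R)\big)$ be the logarithmic scale at $q$. There are two kinds of anchors.

**Ranked anchors.** For $j\in\mathbb Z$ and $z\in Z^j$, the anchor $(j,z)$ has location $2^jz$ and score
$$V_{j,z}(q)=\big(\Psi^j_z(2^{-j}q)-\pi_j(q)\big)_+,\qquad \pi_j(q)=\max\{\tfrac14,(\sigma(q)-j)^2\}.$$
Only levels with $|\sigma(q)-j|<1$ contribute, so $V(q)$ has finite support. Write its entries in decreasing order as $V_{(1)}\ge V_{(2)}\ge\cdots$, padded with zeros. Set
$$\tau(q)=\frac1s\sum_{l=d+s+1}^{d+2s}V_{(l)}(q),\qquad W_{j,z}(q)=\big(V_{j,z}(q)-\tau(q)\big)_+ .$$

**Patch anchors.** For each $j\in\mathbb Z$, there is one anchor for every cluster $\mathcal C$ of $j$-rough points, and one for every cluster $\mathcal C$ of $j$-tied points. Its location is $2^j$ times a fixed point of $\mathcal C$. Its score is
$$Q_{j,\mathcal C}(q)=\big(2-|\sigma(q)-j|\big)_+\,\big(2-\operatorname{dist}(2^{-j}q,\mathcal C)\big)_+ .$$

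The anchor weights are
$$w(q)=\Big(\frac{2}{\omega\sqrt s}\,W(q),\ Q(q)\Big),\qquad \phi_a(q)=\frac{w_a(q)^2}{\|w(q)\|^2}. \tag{3}$$
We transfer them to $M$ as in Lemma 3.2. Lemma 4.2 below shows that the denominator is at least 1.

## 4 Properties of the Blended Model

We show that:

1. the model is Lipschitz and uses about $d$ local models per query;
2. it inherits the interpolation accuracy of the local models;
3. the dependence on $d$ cannot be improved.

### 4.1 Continuity Without General Position

**Continuity of the weights.** We treat the two rules in turn.

**Lemma 4.1.** *The grid rule is a $(d+1,\,48d)$-rule.*

*Proof.* Every selected anchor is within $\Delta_{j_0}\le h(q)/2$ of $q$.

For sparsity, fix a coordinate $i$ and put $x=2^{-j_0}q_i$. On $(1/3,2/3)$, the function $\xi\mapsto\lfloor x+\xi\rfloor$ jumps at most once. It does so exactly when the fractional part of $x$ lies in $(1/3,2/3)$. The fractional parts of $x$ and $2x$ cannot both lie in this interval. Each coordinate therefore contributes at most one jump to the pair $(v_{j_0},v_{j_0-1})$. This pair determines the anchor and takes at most $d+1$ values.

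For stability, take $q'$ close enough to $q$ that $h(q')<4\Delta_{j_0}$. No level above $j_0$ is accepted at $q'$. So the anchors of $q$ and $q'$ agree whenever their pairs $(v_{j_0},v_{j_0-1})$ agree. The pairs differ with probability at most
$$3\,(2^{-j_0}+2^{1-j_0})\|q-q'\|_1\le\frac{6d}{\Delta_{j_0}}\|q-q'\|\le\frac{24d}{h(q)}\|q-q'\| .$$
The $\ell_1$ distance between the two laws is at most twice this probability. Apply Lemma 3.2. □

**Lemma 4.2.** *For $d\ge d_0(\varepsilon)$, the vector $w$ in (3) satisfies the following at every $q$.*

*(i) It has at most $(1+\varepsilon)d$ nonzero entries, and their anchors lie within $h(q)/2$ of $q$.*

*(ii) $\|w(q)\|\ge1$.*

*(iii) $\operatorname{lip}w(q)=O_\varepsilon(\sqrt d/h(q))$.*

*Proof.* Sorting nonnegative vectors does not increase $\ell_2$ distances. Hence

$$\text{the mean of any }s\text{ fixed ranks is an }s^{-1/2}\text{-Lipschitz function of the vector.} \tag{4}$$

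(i) Since $\tau\ge V_{(d+2s)}$, the vector $W$ has fewer than $d+2s$ nonzero entries. At most four levels contribute to $Q$. Distinct clusters of the same type and level are more than 8 apart, so each level contributes at most two entries. The total is at most $d+2\theta d+9\le(1+\varepsilon)d$ once $d\ge27/\varepsilon$.

An anchor with a nonzero entry has level $j<\sigma+2$. Its distance from $q$ is at most $2^j\cdot2R$. For ranked anchors this follows from Lemma 3.4. For patch anchors it follows from Lemma 3.3 and $R+2\le2R$. So the distance is at most $8R\,2^\sigma=h(q)/2$.

(ii) Let $j=\lfloor\sigma(q)\rfloor$, and take $x\in N$ within $\delta$ of $2^{-j}q$. Then $\hat x$ is within $3\delta/2\le1$ of $2^{-j-1}q$. If $x$ is $j$-rough or $j$-tied, or if $\hat x$ is $(j+1)$-rough, then some entry of $Q(q)$ is at least 1 and we are done.

Suppose none of these holds. Only levels $j$ and $j+1$ contribute to $V=V(q)$. Define $U$ in the same way as $V$, but with $S^j(x)$ and $S^{j+1}(\hat x)$ in place of $\Psi^j(2^{-j}q)$ and $\Psi^{j+1}(2^{-j-1}q)$. By Lemma 3.4,
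$$\|U-V\|\le5\sqrt K\,(\delta+3\delta/2)\le13\delta\sqrt K .$$

One of $\pi_j(q),\pi_{j+1}(q)$ equals $1/4$. Since (R2) fails at that level, $U$ has at least $K/4\ge d+2s$ positive entries. Within one level, the positive entries of $U$ are original scores shifted by a common constant. As $x$ is not $j$-tied, no interval of length $\omega$ contains $d+s$ positive entries of $U$. Therefore
$$U_{(l)}-U_{(l+d+s)}>\omega\qquad(1\le l\le s).$$
Average over $l$ and apply (4) twice:
$$\frac1s\sum_{l=1}^sV_{(l)}-\tau\ \ge\ \omega-26\delta\sqrt{K/s}\ \ge\ \omega/2 .$$
So the $s$ largest entries of $W$ have mean at least $\omega/2$. This gives $\|W\|\ge\omega\sqrt s/2$, and hence $\|w\|\ge1$.

(iii) We have $\operatorname{lip}\sigma(q)\le2/h(q)$. Near $q$, only levels with $|j-\sigma(q)|\le2$ contribute to $w$. There are at most five of them. Each has $2^{-j}\le64R/h(q)$ and $\operatorname{lip}\pi_j(q)\le8/h(q)$.

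Since $\|\Psi^j\|^2\le4K$, at most $64K$ entries of $\Psi^j$ exceed $1/4$. A change in $\pi_j$ affects only these entries. The level-$j$ block of $V$ thus satisfies
$$\|V_j(q)-V_j(q')\|\le5\sqrt K\,2^{-j}\|q-q'\|+8\sqrt K\,|\pi_j(q)-\pi_j(q')| .$$
Hence $\operatorname{lip}V(q)=O(\sqrt K R/h(q))$.

The supports of $W(q)$ and $W(q')$ together contain at most $6d$ anchors. By (4),
$$\|W(q)-W(q')\|\le\big(1+\sqrt{6d/s}\big)\|V(q)-V(q')\| .$$
Both $d/s$ and $K/s$ are bounded in terms of $\varepsilon$, and $\omega$ depends only on $\varepsilon$. So the first block of $w$ has $\operatorname{lip}=O_\varepsilon(R/h(q))$. Finally, at most ten entries of $Q$ are nonzero anywhere in a small neighborhood of $q$, and each has $\operatorname{lip}=O(R/h(q))$. □

**Stability of the model.** We can now state the main theorem. The local models may take values in any normed space, whose norm we write as $|\cdot|$.

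**Theorem 4.3.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon\ge2$ with the following property. For every $d$, every finite $M\subset\mathbb R^d$ and every bandwidth $h$, there exist*
$$\text{a }\big((1+\varepsilon)d+1,\ C_\varepsilon\sqrt d\big)\text{-rule}\qquad\text{and}\qquad\text{a }(d+1,\ 48d)\text{-rule}.$$

*Let $p$ be any $(\kappa,\Lambda)$-rule, let each $\mu_m$ be $L$-Lipschitz, and set $\mu=\sum_mp_m\mu_m$. If the values $\mu_m(q)$ with $\|q-m\|\le r_1(q)+h(q)$ lie in a ball of radius $T(q)$, then*
$$\operatorname{lip}\mu(q)\le L+\Lambda\,T(q)/h(q). \tag{5}$$
*If $|\mu_m|\le T$ everywhere and $\Lambda\ge2$, then for all $q,q'$,*
$$|\mu(q)-\mu(q')|\le\big(L+2\Lambda T/h(q)\big)\|q-q'\|. \tag{6}$$

*Proof.* The second rule is Lemma 4.1. When $d<d_0(\varepsilon)$ it also serves as the first, because $48d\le48\sqrt{d_0}\sqrt d$.

For $d\ge d_0$, use the Poisson rule. The map $w\mapsto w/\|w\|$ is 1-Lipschitz on $\{\|w\|\ge1\}$, where it is the projection onto the unit ball. For unit vectors $u,u'$, Cauchy–Schwarz gives $\sum_a|u_a^2-u_a'^2|\le2\|u-u'\|$. Hence $\operatorname{lip}_1\phi\le2\operatorname{lip}w$, and Lemmas 4.2 and 3.2 give the first rule.

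For (5), let $c$ be the center of the ball. Since $M$ is finite and $r_1+h$ is continuous, every model active at a point $q'$ close enough to $q$ satisfies $\|q-m\|\le r_1(q)+h(q)$. Now use
$$\mu(q')-\mu(q)=\sum_mp_m(q')\big(\mu_m(q')-\mu_m(q)\big)+\sum_m\big(p_m(q')-p_m(q)\big)\big(\mu_m(q)-c\big).$$

For (6), first suppose $\|q-q'\|\le h(q)/2$. Then $h\ge h(q)/2$ on the segment joining $q$ and $q'$, and (5) applies along it. Otherwise $|\mu(q)-\mu(q')|\le2T\le4T\|q-q'\|/h(q)$. □

Taking $h=r_k$ gives (2).

**Smooth weights.** Differentiability costs only a constant factor. The hypothesis below holds for $h=r_k$, $k\ge2$, since $r_2$ is at least half the minimum distance in $M$.

**Corollary 4.4.** *If $h_0=\inf h>0$, every $(\kappa,\Lambda)$-rule can be replaced by a $C^\infty$ $(\kappa,8\Lambda)$-rule.*

*Proof.* Let $f_m=(p_m-\frac1{2\kappa})_+$, so that $\sum_mf_m\ge1/2$. Convolve with a smooth probability density supported in a ball about the origin of radius less than $\min\{h_0/2,\ h_0/(2\kappa\Lambda)\}$. Call the result $\tilde f$.

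Since $p$ is $(\Lambda/h_0)$-Lipschitz, $\tilde f_m(q)>0$ implies $p_m(q)>0$. Sparsity and locality are therefore preserved. Also $\operatorname{lip}_1\tilde f\le2\Lambda/h$ and $\sum_m\tilde f_m\ge1/2$. Normalizing multiplies the Lipschitz bound by at most 4. □

### 4.2 The Blended Model (Nearly) Interpolates

Theorem 4.5 of Han et al. (2022) assumes that $X$ and $M$ are *balanced*: each model used at a data point was trained on that point. With our rules this can always be arranged.

Let $b(q)$ be the distance from $q$ to its $\ell$th nearest point of $X$, where $\ell\ge2$. Scan $X$, adding $x$ to $M$ whenever $\operatorname{dist}(x,M)>b(x)/2$. At the end, $r_1\le b/2$ on $X$.

**Corollary 4.5.** *Use this $M$ and any rule with $h=b/4$. If each $\mu_m$ has error at most $\psi$ on its training set $X\cap B(m,3b(m))$, then $|\mu(x_i)-y_i|\le\psi$ at every data point.*

*Proof.* If $m$ is active at $x\in X$, then $\|x-m\|\le\frac34b(x)$. Since $b$ is 1-Lipschitz, $b(m)\ge b(x)/4$. So $\|x-m\|\le3b(m)$, and $\mu(x)$ averages only models trained on $x$. □

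For exact local models, the range $T$ drops out of the bound.

**Corollary 4.6.** *Suppose $m\mapsto y_m$ is $L$-Lipschitz on $M$, and each $\mu_m$ is $L$-Lipschitz with $\mu_m(m)=y_m$. For any $(\kappa,\Lambda)$-rule with $h=r_2/2$, the model $\mu$ interpolates on $M$ and is $(1+8\Lambda)L$-Lipschitz on $\mathbb R^d$.*

*Proof.* At $q=m$ we have $r_1+h<r_2$, so only $m$ is active. For general $q$, let $m_1$ be a nearest model point, and note that $r_1\le2h$. If $\|q-m\|\le r_1+h$, then $\|q-m\|\le3h$ and $\|m-m_1\|\le5h$. Thus $|\mu_m(q)-y_{m_1}|\le8Lh$. Apply (5). □

With constant local models, this is a linear Lipschitz extension operator whose norm is $O_\varepsilon(\sqrt d)$, the order in Lee & Naor (2005). Each of its values is a convex combination of at most $(1+\varepsilon)d+1$ data values.

### 4.3 Optimality

Both obstructions below are classical in nature. The first is a form of Lebesgue's covering theorem, and the second parallels the $\sqrt d$ lower bound of Charikar et al. (1998). We include a short proof for our setting.

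**Theorem 4.7.** *For every $d$ there is a set $M$ with $|M|\le33^d$ such that the following holds for $2\le k\le4^d$. Every $(\kappa,\Lambda)$-rule for $(M,r_k)$ has $\kappa\ge d+1$. Moreover, there are constant local models $\mu_m\equiv\pm T$ and a query $q$ with*
$$\operatorname{lip}\mu(q)\ge\frac{\sqrt d\;T}{32\,r_k(q)} .$$
*In particular, $\Lambda\ge\sqrt d/32$.*

*Proof.* Let $M$ be a maximal 1-separated subset of $B(0,16)$, and let $B=B(0,12)$. For $q\in B$ we have $r_1(q)\le1$ and $r_k(q)\ge1/2$. The unit balls around $M\cap B(q,5)$ cover $B(q,4)$. There are thus at least $4^d$ of them, so $r_k(q)\le5$. All active models are therefore within distance 6 of $q$. The barycenter $c(q)=\sum_mp_m(q)\,m$ is Lipschitz on $B$ and satisfies $\|c(q)-q\|\le6$.

For $\|y\|\le6$, the map $q\mapsto y+q-c(q)$ sends $B$ into itself. By Brouwer's theorem, $c(B)$ contains $B(0,6)$. If $\kappa<d+1$, then $c(B)$ lies in finitely many hyperplanes, a contradiction.

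Next, the divergence theorem gives
$$\int_B\operatorname{div}c=\int_{\partial B}\langle c(q),q/12\rangle\ \ge\ 6\,|\partial B|=\tfrac d2\,|B| .$$
Since $\sum_m\nabla p_m=0$, some point $q\in B$ at which $p$ is differentiable has $\sum_m\langle\nabla p_m,m-q\rangle\ge d/2$. The gradient of $p_m$ vanishes there if $p_m(q)=0$. Hence $\sum_m\|\nabla p_m\|\ge d/12$.

For a standard Gaussian vector $G$, we have $\mathbb E\sum_m|\langle\nabla p_m,G\rangle|\ge\sqrt{2/\pi}\,d/12$ and $\mathbb E\|G\|\le\sqrt d$. So some unit vector $u$ satisfies
$$\sum_m|\partial_up_m(q)|\ge\frac{\sqrt d}{16}\ge\frac{\sqrt d}{32\,r_k(q)} .$$
Give each $\mu_m\equiv\pm T$ the sign of $\partial_up_m(q)$. □

## 5 Discussion

**Main novelties.** Theorem 4.3 needs no assumption on the model points. One rule attains the optimal order of stability while using within a factor $1+\varepsilon$ of the fewest possible models. Optimality refers to local rules whose weights do not depend on the responses. We leave open whether exactly $d+1$ models suffice for stability $O(\sqrt d)$.

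**Time complexity.** The grid rule takes $O(d^2)$ arithmetic operations, at most $d+2$ evaluations of $h$, and at most $d+1$ nearest neighbor searches and model evaluations. The Poisson rule is an existence result. It bounds the number of model evaluations, but we give no polynomial-time algorithm for its weights. Its constant $C_\varepsilon$ is large and grows at least exponentially in $1/\varepsilon$ in our proof.

**High dimensions.** When $d\gg\log|M|$, one can use $O(\log|M|)$ models and obtain $\operatorname{lip}_1p=O(\sqrt{\log|M|}/r_k)$, if the locality radius is enlarged to $9r_k$.

To see this, take a 1-Lipschitz map $F:M\to\mathbb R^{d'}$, with $d'=O(\log|M|)$, that shrinks distances by a factor of at most 2 (Johnson & Lindenstrauss, 1984). Extend $F$ to $\mathbb R^d$ by Kirszbraun's theorem. Apply Theorem 4.3 in $\mathbb R^{d'+1}$ to the points $(F(m),0)$, with bandwidth $(y,t)\mapsto\max\{t,\inf r_k\}$. Evaluate that rule at $(F(q),r_k(q))$, which is a $\sqrt2$-Lipschitz function of $q$. An active $m$ has $\|F(q)-F(m)\|\le3r_k$. For a nearest model point $m_1$, this gives $\|F(m)-F(m_1)\|\le4r_k$, and so $\|q-m\|\le9r_k$.

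## A Proof That Bad Clusters Are Small

We prove Lemma 3.3. Our estimates show that a given net point is bad with probability $e^{-\Omega(d)}$. One period contains $e^{\Theta(d\log d)}$ net points, so a union bound cannot exclude all bad points. Instead we show that a large cluster would contain about $\log d$ bad points whose failures are nearly independent.

### A.1 Estimates for the Score Function

All integrals are with respect to $\operatorname{vol}$, and $d\ge2$.

**Lemma A.1.**

*(a) For $z$ uniform in $B(0,R)$, the value $g(z)$ is uniform in $[0,1]$.*

*(b) $\operatorname{vol}\big(B(0,R)\cap B(v,R)\big)\le e^{-\|v\|^2/8}$.*

*(c) For $v\ne0$,*
$$\int\Big[\exp\Big(\frac{(g(z+v)-g(z))^2}{4\|v\|^2}\Big)-1\Big]dz\le1 .$$

*Proof.* Part (a) follows from $\operatorname{vol}B(0,r)=(r/R)^d$.

For (b), a nonempty intersection lies in the ball with center $v/2$ and radius $(d-\|v\|^2/4)^{1/2}$. Its volume is $(1-\|v\|^2/(4d))^{d/2}\le e^{-\|v\|^2/8}$.

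For (c), let $u=v/\|v\|$. Inside $B(0,R)$,
$$|\partial_ug(z)|=d\,\|z\|^{d-2}R^{-d}|\langle z,u\rangle|\le|\langle z,u\rangle|,$$
and outside the ball the derivative is zero. Also $(g(z+v)-g(z))/\|v\|=\int_0^1\partial_ug(z+tv)\,dt$. By Jensen's inequality and translation invariance, the integral in (c) is at most $\mathbb E\,e^{\langle z,u\rangle^2/4}-1$ for $z$ uniform in $B(0,R)$.

Since $\|z\|\le\sqrt d$, the moment formula for the sphere gives
$$\mathbb E\langle z,u\rangle^{2j}\le\frac{d^j\,(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le(2j-1)!! .$$
The right side is the standard Gaussian moment. Hence $\mathbb E\,e^{\langle z,u\rangle^2/4}\le\sqrt2$. □

### A.2 Clusters of Failed Tests

View $(Z^0,Z^1)$ as one process $Z$ on $\mathbb R^d\times\{0,1\}$, with the measure $\operatorname{vol}$ on each layer. Fix $i\in\{0,1\}$. A *window* at $x\in N$ is a set
$$\big((B(x,R)\cup B(y,R))\times\{i\}\big)\ \cup\ \big(B(\hat x,R)\times\{1-i\}\big),\qquad\|y-x\|\le1 .$$

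Consider windows at two net points a distance $D\ge128$ apart. There are five pairs of balls, one from each window, that lie in a common layer. In each pair the centers are at least $D/4$ apart. By Lemma A.1(b), the intersection of the windows has measure at most
$$5e^{-D^2/128}\le5e^{-D}. \tag{7}$$

A *test* at $x$ of *height* $H$ and *strength* $\beta$ is a deterministic pair $(F,c)$. Here $F$ is a bounded measurable function that vanishes outside a window at $x$, and
$$F\le H,\qquad K\int(e^F-1)-c\le-\beta d .$$
The test *fails* if $\sum_{z\in Z}F(z)\ge c$.

**Lemma A.2.** *Fix $A$, $\delta$, $H\ge1$, $J\ge1$ and $\beta$, all independent of $d$. Put $t=2H+\log(10A)+128$, and assume*
$$\beta\ge\log(10^5Jt/\delta)+2. \tag{8}$$
*Give each $x\in N$ at most $J^d$ tests of height $H$ and strength $\beta$. Suppose the set of points at which some test fails is always $2P\mathbb Z^d$-periodic. Then, with probability tending to 1 as $d\to\infty$, every cluster of this set has diameter at most $R$.*

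*Proof.* Call a sequence $(x_1,\dots,x_n)$ in $N$ a *chain* if $\|x_l-x_{l'}\|\ge t|l-l'|$ for all $l,l'$.

*Step 1: failures along a chain.* Fix a chain inside a ball of radius $R/2$, and one test $(F_l,c_l)$ at each $x_l$. In each layer, the union of the windows has diameter at most $3R+2<P$. On that union, $Z$ is therefore an ordinary Poisson process.

Put $G_l=e^{F_l}-1$. Markov's inequality and the Poisson exponential formula give
$$\log\Pr[\text{all }n\text{ tests fail}]\le K\int\Big(\prod_l(1+G_l)-1\Big)-\sum_lc_l .$$
Expand the product, grouping terms by their smallest and largest index:
$$\prod_l(1+G_l)-1=\sum_lG_l+\sum_{l<l'}G_lG_{l'}\prod_{l<l''<l'}(1+G_{l''}).$$
The $(l,l')$ term has absolute value at most $e^{H(l'-l+1)}\le e^{2H(l'-l)}$. By (7), it vanishes outside a set of measure $5e^{-t(l'-l)}$. The total contribution of these terms is at most
$$5Kn\sum_{j\ge1}e^{-(t-2H)j}\le10Kn\,e^{-(t-2H)}\le nd .$$
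Consequently,
$$\Pr[\text{all }n\text{ tests fail}]\le e^{-(\beta-1)dn}. \tag{9}$$

*Step 2: few chains suffice.* Let $\Gamma=\log(30d/\delta)$, and choose $n=2^{j_*}\in[2\Gamma,4\Gamma)$. Put $\rho_j=10^jt$. For large $d$ we have $8\rho_{j_*}\le8tn^4\le R$. Call a subset of $N$ *large* if it is connected by steps of length at most 8 and has diameter greater than $R$.

For $0\le j\le j_*$ and $y\in\mathbb R^d$, we construct a deterministic family $\mathcal F_j(y)$ of chains of length $2^j$ inside $B(y,4\rho_j)$. It will have the property that every large set meeting $B(y,\rho_j)$ contains one of its chains.

Let $\mathcal F_0(y)$ consist of the single points of $N\cap B(y,t)$.

For $j\ge1$, put $\rho=\rho_{j-1}$. Cover $B(y,31\rho)$ by at most $63^d$ balls of radius $\rho$ with centers inside it. For each ordered pair of centers with $\|y_1-y_2\|\ge18\rho$, include every concatenation of a chain in $\mathcal F_{j-1}(y_1)$ with a chain in $\mathcal F_{j-1}(y_2)$. Points in different halves are at least $10\rho\ge2^jt$ apart, so the concatenation is a chain. It lies in $B(y,35\rho)\subset B(y,4\rho_j)$.

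To check the property, let a large set contain $u_1\in B(y,\rho_j)$. Its diameter exceeds $8\rho_j$, so it leaves $B(y,4\rho_j)$. By connectedness it contains a point $u_2$ with $30\rho\le\|u_2-y\|\le30\rho+8$. Choose centers $y_1,y_2$ within $\rho$ of $u_1,u_2$. They are at least $18\rho$ apart, and induction supplies both halves of the chain.

Let $f_j=\sup_y|\mathcal F_j(y)|$. Then $f_0\le(3t/\delta)^d$ and $63^{2d}f_j\le(63^{2d}f_{j-1})^2$. Hence
$$f_{j_*}\le(10^5t/\delta)^{dn}. \tag{10}$$

*Step 3: the union bound.* Suppose some cluster is large. By periodicity, we may assume it contains a point $y\in N\cap[-P,P]^d$. This cube lies in $B(0,10d)$, so there are at most $e^{\Gamma d}$ choices of $y$.

Some chain in $\mathcal F_{j_*}(y)$ then has a failed test at each of its points. It lies in $B(y,R/2)$, so (9) applies. By (8), (9) and (10), the probability of this event is at most
$$e^{\Gamma d}\,(10^5Jt/\delta)^{dn}\,e^{-(\beta-1)dn}\le e^{\Gamma d-dn}\le e^{-\Gamma d}.\qquad\square$$

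### A.3 Proof of Lemma 3.3

We apply Lemma A.2 separately to rough points and to tied points. Recall that $\log(1/\delta)=A/100$.

**Rough points.** We use the following tests, all supported in layer $i$.

- For (R1), take $F=\mathbf 1_{B(x,R)}$ and $c=3K$. Then $K\int(e^F-1)-c=(e-4)K\le-K$.
- For (R2), take $F(z)=-\mathbf 1\{g(x-z)\ge1/2\}$ and $c=-K/4$. By Lemma A.1(a), the same expression equals $-\frac K2(1-e^{-1})+\frac K4\le-K/20$.
- For (R3) and each eligible $y$, take $F(z)=(g(x-z)-g(y-z))^2/(4\|x-y\|^2)$ and $c=2K$. By Lemma A.1(c), the expression is at most $-K$.

Every $i$-rough point fails one of these tests, and the failure set is $P\mathbb Z^d$-periodic. We may take $H=\delta^{-2}$, $J=4/\delta$ and $\beta=A/20$. For large $A$ we have $t\le3\delta^{-2}$. The right side of (8) is then at most $4\log(1/\delta)+O(1)=A/25+O(1)$. So (8) holds for large $A$.

**Tied points.** Take $A$ large enough that $\omega\le1$ and
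$$H:=\log\frac1{A\omega}=\frac A{100}-O\big(\log(A/\theta)\big)\ \ge1 .$$
The part in $(0,1]$ of any interval of length $\omega$ lies in one of the sets
$$I_l=[l\omega,(l+2)\omega]\cap(0,1],\qquad l\in\mathbb Z,\quad0\le l\le1/\omega .$$
For each pair $l,l'$, let
$$E=\{(z,i):g(x-z)\in I_l\}\ \cup\ \{(z,1-i):g(\hat x-z)\in I_{l'}\},$$
and take $F=H\mathbf 1_E$ and $c=(d+s)H$. Every $i$-tied point fails one of these tests. The failure set is $2P\mathbb Z^d$-periodic by the choice of $\hat x$.

Lemma A.1(a) gives $\operatorname{vol}E\le4\omega$. Therefore
$$K\int(e^F-1)-c\le4K\omega e^H-(d+s)H\le-\big((1+\theta)H-4\big)d .$$
There are at most $4/\omega^2\le2^d$ tests at each point when $d$ is large. So we may take $J=2$ and
$$\beta=(1+\theta)H-4=(1+\theta)\frac A{100}-O\big(\log(A/\theta)\big).$$
Here $t=O(A)$, so the right side of (8) is $A/100+O(\log A)$. Thus (8) holds once $A$ is a large enough multiple of $\varepsilon^{-1}\log(2/\varepsilon)$.

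**Conclusion.** Fix $A$ meeting all these requirements. For $d\ge d_0(\varepsilon)$, the four applications of Lemma A.2 (two types, with $i=0,1$) succeed simultaneously with positive probability. Each cluster of rough or tied points lies inside a cluster of the corresponding failure set, and so has diameter at most $R$. □
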